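# The Photon–Detector Trade-off in Spectral Imaging of Hölder–Besov Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a spectral image be recovered from $n$ photons and $P$ detectors when the optics may be chosen freely? We answer this question for the scenes studied by Krishnamurthy, Raginsky, and Willett. These intensities are bounded above and away from zero, and are Hölder-$\alpha$ in space and Besov-$\beta$ in wavelength on each side of a Hölder-$\gamma$ boundary common to all bands. Here $\alpha,\gamma\le1$, and we assume that the boundary is a graph staying away from the top and bottom of the image. For $\alpha<1$, the smallest worst-case squared Hellinger risk over *all* fixed, nonnegative, flux-preserving linear instruments is of order
$$n^{-1/(1+\mu)}+P^{-1/\mu}+(nP)^{-\gamma/(2+2\gamma)},\qquad \mu=\max\Big\{\frac1\alpha+\frac1{2\beta},\ \frac1\gamma\Big\}.$$
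For $\alpha=1$ this holds up to logarithmic factors. The rate is attained without coded projections, by a bank of ordinary voxel grids and a nearly linear-time estimator that knows the smoothness parameters. One bank, depending only on $P$, is optimal up to logarithmic factors for all these parameters. In contrast, a single uniform grid needs polynomially more detectors. A coded-aperture imager of bounded sensor area needs polynomially more photons whenever $1/\alpha+1/\beta>1/\gamma$.

**Key words.** spectral imaging, Poisson inverse problems, optimal design, compressive sensing, sparse grids, minimax rates

**AMS subject classifications.** 68U10, 62G05, 62C20, 41A46

## 1. Designing a photon-limited spectral imager

A spectral imager must record a three-dimensional scene with a limited number of detectors and a limited amount of light. Krishnamurthy, Raginsky, and Willett [15] modeled such scenes by an anisotropic Hölder–Besov class in which all bands share one spatial boundary. For direct observations on a sufficiently fine grid, they bounded the minimax risk from above and below, and their bounds agree up to a logarithm for Lipschitz boundaries. They also pointed to the trade-off between spatial and spectral resolution imposed by a finite detector array, and reported good reconstructions from the coded projections of a compressive imager [10].

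Their theory does not cover that setting. It leaves open how many detectors these scenes require, whether extra light can replace detectors, and whether coding is the right way to save them.

We answer these questions by minimizing the risk over the instrument as well as the estimator. Our contributions are (a) the optimal rate in $n$ and $P$ jointly, up to constants for $\alpha<1$ and up to logarithms for $\alpha=1$; (b) an explicit uncoded instrument and a fast estimator that attain it; and (c) lower bounds quantifying the losses of single grids and coded apertures.

Sections 1.1 and 1.2 state the problem and review earlier work. Section 2 describes the instrument and estimator, section 3 states the risk bounds, and section 4 counts operations. Section 5 treats existing architectures, and section 6 discusses limitations. The proofs are in the appendices.

**1.1. Problem formulation.** A scene is an intensity $f(x,\lambda)$, with position $x=(x_1,x_2)\in[0,1]^2$ and wavelength $\lambda\in[0,1]$. It belongs to the class $\mathcal F$ of section 3.1, which has exponents $\alpha,\beta,\gamma$, smoothness constant $C_0$, and values in $[C_\ell,C_u]$.

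An *instrument* with $P$ detectors is a family $a=(a_1,\dots,a_P)$ of measurable functions on $[0,1]^3$ with $a_d\ge0$ and $\sum_d a_d\le1$. The value $a_d(x,\lambda)$ is the probability that a photon from $(x,\lambda)$ reaches detector $d$. At exposure $n\ge1$ we observe independent counts
$$Y_d\sim\mathrm{Poisson}\Big(n\int a_df\Big),\qquad d=1,\dots,P.$$
This includes masks, prisms, filters, and beam splitters. It also includes predetermined sequences of exposures, with each readout counted as a detector. Put
$$R(n,a)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\int\Big(\sqrt f-\sqrt{\hat f}\Big)^2,\qquad R^*(n,P)=\inf_aR(n,a).$$
Clipping $\hat f$ to $[C_\ell,C_u]$ reduces the loss and makes it equivalent to squared $L_2$ loss, which we use in the proofs.

Throughout,
$$\tau=\frac{2\beta}{2\beta+1},\qquad \kappa=\frac1\alpha+\frac1{2\beta},\qquad \mu=\max\{\kappa,1/\gamma\},$$
$$\Psi(n,P)=n^{-1/(1+\mu)}+P^{-1/\mu}+(nP)^{-\gamma/(2+2\gamma)}.$$
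The symbols $\preceq$, $\asymp$, and $O(\cdot)$ hide constants depending only on the class. Logarithms are to base 2.

**1.2. Background review.** Raginsky et al. [17] imposed the same physical constraints in Poisson compressed sensing and proved upper bounds for dense random matrices. Jiang, Raskutti, and Willett [13] obtained minimax bounds for sparse signals and matrices built from a restricted isometry. They also showed that downsampling can outperform these matrices on smooth signals in low light. Neither work optimizes over all instruments. Candès and Davenport [4] give a lower bound for all matrices, but for sparse vectors in Gaussian noise. In optics, multiplexing is known to lose much of its advantage under photon noise [6, 11]. To our knowledge, the best attainable rate for piecewise smooth spectral scenes has not been determined.

The boundary model and the exponent $\gamma/(1+\gamma)$ are classical [14]. Our instrument is related to sparse grids [3] and to the fusion of images of different resolutions in remote sensing [16]. The estimator uses average interpolation [9] and Harten's idea of locating a jump inside a cell from the cell average [12]. Cohen et al. [5] analyze such subcell recovery for binary shapes on one square grid, and our last step has the form of their generalized interpolation. Here the contrast is an unknown, varying spectrum that may vanish, and the competitors are all linear instruments.

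The lower bounds use Assouad's lemma [18], the antipodal argument for nonlinear widths [7], and an averaged information bound of the kind used under communication constraints [1, 2].

## 2. Multiscale spatiospectral measurement and estimation

The construction rests on two observations. First, narrow spectral features of a bounded scene carry little energy, so they tolerate coarse spatial pixels. Second, once the contrast across the boundary is approximately known, the count in a tall, thin pixel measures the height of the boundary within it. Thus no single grid needs to be fine in every direction.

**2.1. A bank of grids.** Fix a power of two $r>\beta$, and let $K=\lceil C_0\rceil+2$. The *grid* $(i,k,j)$ divides the cube into $2^i\times2^k\times r2^j$ equal voxels $V$. If it receives a share $w$ of the light, its detectors are $w1_V$. A *bank* is a collection of uniform grids whose shares sum to one.

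Let $L$ be the largest real number satisfying
$$n\ge2^{(1+\mu)L},\qquad P\ge2^{\mu L},\qquad nP\ge2^{(2+2/\gamma)L}.\tag{2.1}$$
Then $2^{-L}\asymp\Psi(n,P)$. We assume $L\ge1$, since otherwise a constant estimator attains this order.

The design has two versions. The *graded* version, for $\alpha<1$, uses a small constant $\zeta>0$ and $Z=1$. The *flat* version, for $\alpha\le1$, uses $\zeta=0$ and $Z=\log P$. Define
$$L_j=L+\zeta j,\qquad \Omega_j(s)=\max\{2\alpha s,\ \tau(2\alpha s+j)\}.$$
For each integer $0\le j\le L/\tau$ we use the following grids. Each has a label $t\ge0$ and receives a share proportional to $2^{-\zeta t}$.

*Texture grids.* Let $v_*=(\frac1{2\alpha},\frac1{2\alpha},\frac1{2\beta})$. For a triple $v=(i,k,j)$ of nonnegative integers, put
$$t=\|v-Lv_*\|_1,\qquad e(v)=\min\{\Omega_j(i\vee k),\ \gamma i+\Omega_j(k\vee\gamma i)\}.$$
Use grid $v$ if $e(v)\le L+\zeta t$.

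*Pilot grid.* Let $k_0$ be the least integer with $2^{k_0}\ge40K$ and
$$k_0+\tau j/2+\Omega_j(k_0)/2\ge L_j.\tag{2.2}$$
Put $i_0=\lceil k_0/\gamma\rceil$ and $\eta=2^{-k_0}$. Use grid $(i_0,k_0,j)$, with $t=j$.

*Edge grids.* Put $\Gamma_i=L_j-\gamma i-\tau j$, and let $i_1$ be the first $i\ge i_0$ with $\Gamma_i\le0$. For $i_0\le i<i_1$, set
$$t=\Gamma_i+j,\qquad m_i=Z2^{\zeta\min\{\Gamma_i,\,i-i_0\}}.$$
Let $h_i=2^{-k}$ be the smallest power of two that is at least
$$\min\big\{1,\ \max\{2^{i+j+\zeta t}/P,\ m_i2^{-\gamma i}\}\big\}.\tag{2.3}$$
Use grid $(i+1,k,j)$.

**2.2. Estimation algorithm.** For $g\in L_2[0,1]$, define $S_jg$ on each dyadic interval of length $2^{-j}$ as the polynomial of degree less than $r$ having the same averages as $g$ on the $r$ equal subintervals. This polynomial is unique, since $r$ vanishing averages force $r$ zeros. Put $T_0=S_0$ and $T_j=S_j-S_{j-1}$. The $S_j$ are uniformly bounded on $L_2$ and converge to the identity on continuous functions, so $g=\sum_jT_jg$.

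Each grid at spectral level $j$ gives a field of spectra
$$y(x)=T_j\Big[\sum_V\frac{Y_V}{nw|V|}1_V(x,\cdot)\Big].$$
For spectra, $|\cdot|$ denotes the $L_2[0,1]$ norm. We process each $j$ separately.

*Step 1: contrast.* Let $Q$ be a dyadic $x_1$-interval of length $2^{-i_0}$. Let $y_l$ be the pilot value above $Q$ in row $l$, counted upward. Among the rows meeting $[1/4,3/4]$, choose $\hat l$ to maximize $|y_{l-K}-y_{l+K}|$. Set
$$\hat J_Q=y_{\hat l-3K}-y_{\hat l+3K}.$$
Let $\operatorname{fit}(X,B)$ minimize $|X-\theta\hat J_Q|$ over $\theta\in[-B,B]$, with value zero if $\hat J_Q=0$.

*Step 2: boundary.* Let $W$ be the $x_2$-interval formed by rows $\hat l-3K,\dots,\hat l+3K$. On $Q$, set
$$X_Q=\int_W(y-y_{\hat l+3K})\,dx_2,\qquad \hat H_{i_0}=\inf W+\operatorname{fit}(X_Q,|W|).$$
For $i=i_0,\dots,i_1-1$, consider each dyadic $I\subset Q$ of length $2^{-i}$. Let $\chi_I$ equal $1$ on its left half and $-1$ on its right half. Let $W_I$ be the union of the rows of the $i$th edge grid that meet $[\hat H_i-Kh_i,\hat H_i+Kh_i]$; if $h_i=1$, take $W_I=[0,1]$. Using the field $y$ of that grid, set on $I$
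$$X_I=\frac1{|I|}\int_{I\times W_I}\chi_I\,y,\qquad \hat\theta_I=\operatorname{fit}(X_I,C_02^{-\gamma i}),\qquad \hat H_{i+1}=\hat H_i+\hat\theta_I\chi_I.$$
Write $\hat H=\hat H_{i_1}$ and $\hat z(x)=\hat J_Q1\{x_2\le\hat H(x_1)\}$ for $x_1\in Q$.

*Step 3: fusion.* Let $E_{ik}$ average over dyadic $2^{-i}\times2^{-k}$ pixels, and write $E_*=E_{i_0k_0}$. The Haar projections
$$\Delta_{ik}=E_{ik}-E_{i-1,k}-E_{i,k-1}+E_{i-1,k-1},$$
where terms with a negative index are zero, are mutually orthogonal and sum to the identity. Let $\sum'$ run over the texture grids at level $j$ having $i>i_0$ or $k>k_0$. Set
$$\Pi=E_*+{\sum}'\Delta_{ik},\qquad \hat u_j=y_{\rm pilot}+{\sum}'\Delta_{ik}\,y_{(i,k,j)}+(\mathrm{Id}-\Pi)\hat z.$$
The estimate $\hat f$ is $\sum_j\hat u_j$, clipped to $[C_\ell,C_u]$.

## 3. Error analysis

**3.1. Specification of the function class.** Fix $\alpha,\gamma\in(0,1]$, $\beta>0$, $q\in(0,\infty]$, $C_0>0$, and $0<C_\ell<C_u$. Let $1/p=\beta+1/2$. The class $\mathcal F$ consists of the functions
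$$f(x,\lambda)=f_1(x,\lambda)1_G(x)+f_2(x,\lambda)1_{G^c}(x),\qquad G=\{x_2\le H(x_1)\},$$
such that, for $m=1,2$ and all arguments,

1. $C_\ell\le f_m\le C_u$;
2. $|f_m(x,\lambda)-f_m(x',\lambda)|\le C_0\|x-x'\|^\alpha$;
3. $|f_m(x,\cdot)|_{B^\beta_q(L_p)}\le C_0$;
4. $|H(s)-H(s')|\le C_0|s-s'|^\gamma$ and $1/4\le H\le3/4$.

The Besov seminorm of $g$ is the $L_q((0,1),ds/s)$ norm of $s^{-\beta}\omega_{\lfloor\beta\rfloor+1}(g,s)_p$, where $\omega$ is the modulus of smoothness. This is the model of [15], with the boundary confined to a strip as in Appendix B.2 there. We do not normalize the total intensity.

**3.2. Upper bounds on the risk.** The *sparse-grid imager* $\mathcal S_P$ divides the light equally among all dyadic grids with exactly $2^N$ voxels. Here $N$ is the largest integer with $\binom{N+2}{2}2^N\le P$.

**Theorem 3.1.** *Let $\mathcal F$ be as in section 3.1, and let $n,P\ge1$.*

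*(a) If $\alpha<1$, there is a bank $a$ with at most $P$ detectors such that $R(n,a)\preceq\Psi(n,P)$.*

*(b) For every $\alpha\le1$, $R(n,\mathcal S_P)\preceq\Psi(n,P)\log^C(2P)$, where $C$ is a constant.*

*Both bounds are attained by the estimator of section 2.2, which uses the class parameters.*

The proof is in Appendix A.

**3.3. Lower bounds on the risk.**

**Theorem 3.2.** *For $\mathcal F$ as in section 3.1, every instrument with $P$ detectors satisfies $R(n,a)\succeq\Psi(n,P)$.*

*If the instrument is drawn at random, independently of the scene, and the risk is averaged over the draw, the bound holds with $P^{-1/\mu}$ replaced by $(P\log 2n)^{-1/\mu}$.*

The proof is in Appendix B. Together, the two theorems give
$$R^*(n,P)\asymp n^{-1/(1+\mu)}+P^{-1/\mu}+(nP)^{-\gamma/(2+2\gamma)}\qquad(\alpha<1).$$
Thus, for $\alpha<1$ and up to constants, risk $\delta$ is attainable exactly when
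$$n\succeq\delta^{-1-\mu},\qquad P\succeq\delta^{-\mu},\qquad nP\succeq\delta^{-2-2/\gamma}.$$

If $\kappa\ge1/\gamma+1/2$, the third condition follows from the first two, and one instrument minimizes both resources. If $\kappa<1/\gamma+1/2$, no instrument does, and photons can be exchanged for detectors at a fixed product $nP$.

The best rate at exposure $n$ is $n^{-1/(1+\mu)}$, which has the exponent of [15] when $\gamma=1$. For $\alpha<1$, the number of detectors necessary and sufficient to reach it is of order
$$n^{\max\{\mu,\ 1+2/\gamma-\mu\}/(1+\mu)}.$$

## 4. Computational complexity

By Appendix A.2, the design has $O(\log^3P)$ grids, each with $O(P)$ voxels, and $2^{i_1+j}=O(P)$. Forming the fields $y$ and performing Steps 1 and 2 takes time linear in the data.

The function $\hat z$ consists of $2^{i_1}$ rectangles, each carrying $r2^j$ coefficients. Cumulative sums therefore give $E_{ik}\hat z$ in $O(2^{i_1+j}+2^{i+k+j})$ operations. A multiscale representation of $\hat f$ costs $O(P\log^3P)$ arithmetic operations in total.

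## 5. Single grids and coded apertures

Define the *sensor area* of an instrument by
$$A(a)=\sum_d\sup_\lambda\int a_d(x,\lambda)\,dx.$$
In the ideal models of dual- and single-disperser coded-aperture imagers [10, 19], a photon survives with some probability $c(x,\lambda)$ and lands at $x+\varphi(\lambda)$. Hence $a_d=c(x,\lambda)1\{x+\varphi(\lambda)\in U_d\}$ for disjoint sensor pixels $U_d$, and $A(a)\le\sum_d|U_d|$. Dividing the exposure among several masks preserves this bound.

**Theorem 5.1.** *Let $\mathcal F$ be as in section 3.1.*

*(a) Every instrument, with any number of detectors, satisfies*
$$R(n,a)\succeq(1+nA(a))^{-1/(1+1/\alpha+1/\beta)}.$$

*(b) A single uniform grid with $P$ voxels, of any aspect ratio and at any exposure, has risk $\succeq P^{-1/\mu_1}$, where*
$$\mu_1=\max\Big\{\frac1\gamma,\frac1{2\alpha}\Big\}+\frac1{2\alpha}+\frac1\tau\ \ge\ \mu+1.$$

The proof is in Appendix C.

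For example, take $\alpha=\beta=\gamma=1$. Up to logarithms, the sparse-grid imager attains risk $n^{-2/5}$ with $n^{3/5}$ detectors. A single grid needs at least order $n^{6/5}$ detectors for that risk. A coded aperture of bounded sensor area cannot improve on $n^{-1/3}$, whatever its code and pixel count.

## 6. Discussion

On this class, direct binning at several aspect ratios is as good as any fixed optical code, up to constants for $\alpha<1$ and logarithms for $\alpha=1$. Theorem 5.1(a) shows that this performance has a physical cost. When $1/\alpha+1/\beta>1/\gamma$, every instrument attaining the best rate in $n$ needs a growing sensor area.

We have not determined the logarithmic factors at $\alpha=1$. The imager $\mathcal S_P$ needs no knowledge of the smoothness, but our estimator does. The proof uses $\alpha,\gamma\le1$ in an essential way, and we make no claim about coding for smoother scenes. Instruments with feedback are outside the model, and the upper bounds assume ideal binning without blur.

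## Appendix A. Proof of Theorem 3.1

In this appendix $\preceq$ may also hide a fixed power of $Z$, while $O(\cdot)$ does not. Recall that $Z=1$ in the graded design.

**A.1. Spectral levels.**

**Lemma A.1.** *If $\|g\|_\infty$ and $|g|_{B^\beta_q(L_p)}$ are $O(1)$, then*
$$|T_jg|^2=O\big(\min\{\|g\|_\infty^2,\ (2^{-j}\|g\|_\infty^2)^\tau\}\big).$$

*Proof.* The first bound is immediate, and it implies the second for $j=0$. Let $j\ge1$.

We use Whitney's estimate, valid for $0<p<\infty$ [8]: there are piecewise polynomials $\pi_m$ of degree at most $\lfloor\beta\rfloor$, on the dyadic intervals of length $2^{-m}$, with
$$\|g-\pi_m\|_p=O\big(\omega_{\lfloor\beta\rfloor+1}(g,2^{-m})_p\big)=O(2^{-m\beta}).$$
For dyadic $I$ of length $2^{1-j}$, put $c_I=\|T_jg\|_{L_2(I)}$. On $I$, the operator $T_j$ depends on $2r$ averages and annihilates $\pi_{j-1}$. Hence
$$c_I=O(2^{-j/2}\|g\|_\infty),\qquad c_I=O\big(2^{j/2}\|g-\pi_{j-1}\|_{L_1(I)}\big).$$
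If $p\ge1$, Hölder's inequality gives $\sum_Ic_I^p=O(2^{j\beta p}\|g-\pi_{j-1}\|_p^p)=O(1)$.

If $p<1$, write $g-\pi_{j-1}=\sum_{m\ge j}(\pi_m-\pi_{m-1})$ almost everywhere. Subadditivity of $s^p$ and equivalence of norms on polynomials give
$$\sum_I\|g-\pi_{j-1}\|_{L_1(I)}^p=O\Big(\sum_{m\ge j}2^{m(1-p)}2^{-m\beta p}\Big)=O(2^{-jp/2}).$$
So again $\sum_Ic_I^p=O(1)$. Finally, $\sum_I c_I^2\le(\max_I c_I)^{2-p}\sum_I c_I^p$ and $2-p=2\tau$. ∎

At level $j$, write
$$u^m(x)=T_jf_m(x,\cdot),\qquad J=u^1-u^2,\qquad u=u_j=u^2+J1_G,$$
and put $b=2^{-\tau j/2}$ and $\rho(s)=2^{-\Omega_j(s)/2}$. Note that $\rho$ decreases from $\rho(0)=b$. Applying the lemma to spectra and to their differences yields
$$|u^m(x)|=O(b),\qquad |u^m(x)-u^m(x')|=O(\rho(s))\quad\text{if }\|x-x'\|=O(2^{-s}).\tag{A.1}$$

**A.2. Detectors and noise.** Let $\mu'=\mu/(\mu-1)$.

**Lemma A.2.** *Suppose $\zeta=0$, or $\alpha<1$ and $\zeta>0$ is sufficiently small. Every texture or pilot grid satisfies*
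$$i+k+j\le\mu L-4\mu'\zeta t+O(1).\tag{A.2}$$
*Every edge grid $(i+1,k,j)$ satisfies*
$$i+j\le\mu L-4\mu'\zeta t,\qquad 2i+(2-\tau)j\le\log(nP)-2L-4\zeta t.\tag{A.3}$$
*Moreover, $\|v\|_1\le\mu e(v)$ for every $v$.*

*Proof.* Combine the two terms defining $\Omega_j(s)$ with coefficients $1/\alpha-1$ and $1/\tau$. These coefficients sum to $\kappa$, and the combination equals $2s+j$. The two terms differ by $\tau|j-\alpha s/\beta|$. Therefore
$$\mu\Omega_j(s)\ge2s+j+c|j-\alpha s/\beta|,\qquad \mu\tau\ge1+c,\tag{A.4}$$
where $c\ge0$, and $c>0$ if $\alpha<1$.

*Texture grids.* Write $e=e(v)$. If $e=\Omega_j(s)$ with $s=i\vee k$, then
$$\mu e-\|v\|_1\ge|i-k|+c|j-\alpha s/\beta|.$$
Here $\|v-2\alpha sv_*\|_1=|i-k|+|j-\alpha s/\beta|$ and $|e-2\alpha s|\le|j-\alpha s/\beta|$.

If instead $e=\gamma i+\Omega_j(s)$ with $s=k\vee\gamma i$, then $\mu\gamma\ge1$ gives
$$\mu e-\|v\|_1\ge s+c|j-\alpha s/\beta|.$$
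Here $i,k,j,e$ are all $O(s+|j-\alpha s/\beta|)$.

In both cases $\mu e-\|v\|_1\ge c'\|v-ev_*\|_1$, with $c'\in[0,1]$ positive if $\alpha<1$. Since $\|v-ev_*\|_1\ge t-\mu|e-L|$, a grid in use satisfies
$$\|v\|_1\le\mu L+2\mu(e-L)_+-c't\le\mu L-(c'-2\mu\zeta)t.$$

*Pilot grids.* By minimality of $k_0$ and $\tau j\le L$, the left side of (2.2) is at most $L_j+O(1)$. Multiplying by $\mu$ and using (A.4) and $\mu\ge1/\gamma$ gives
$$i_0+k_0+j\le\mu L-(c/2-\mu\zeta)j+O(1).$$

*Edge grids.* Put $\Lambda=\max\{2/\gamma,2\mu-1\}$, so that $\log(nP)\ge(\Lambda+2)L$ by (2.1). Then
$$i+j\le\mu(\gamma i+\tau j)-cj=\mu L-\mu\Gamma_i-(c-\mu\zeta)j,$$
$$2i+(2-\tau)j\le\Lambda(\gamma i+\tau j)-2cj=\Lambda L-\Lambda\Gamma_i-(2c-\Lambda\zeta)j.$$
All the claims now follow for $\zeta=0$, and for small $\zeta$ when $c,c'>0$. ∎

We also require $\zeta\le\gamma/2$. By the lemma and (2.3), each grid has $O(P2^{-\zeta t})$ voxels, and there are $O(L^3)$ grids. The sum of $2^{-\zeta t}$ over all grids is $O(1)$ in the graded design, by geometric summation. In the flat design it is $O(Z^3)$.

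Thus the bank has $\preceq P$ detectors, and each share satisfies $w\succeq2^{-\zeta t}$. On grid $(i,k,j)$, the Poisson variance formula gives
$$y=E_{ik}u+\xi,\qquad \mathbb E|\xi(x)|^2\preceq\sigma^2:=2^{i+k+j+\zeta t}/n\quad\text{for all }x.\tag{A.5}$$
This is the only property of the noise used below. In particular, different grids need not be independent. For texture and pilot grids, (A.2) gives
$$\sigma^2\preceq2^{-L-\zeta t}.\tag{A.6}$$

**Lemma A.3.** *Let $\sigma_*$ and $\sigma_i$ be the values of $\sigma$ for the pilot and edge grids at level $j$. Then*
$$b\eta\big(\rho(k_0)+\sigma_*\big)+\sum_{i_0\le i<i_1}bh_i\big(\rho(i)+\sigma_i\big)\preceq2^{-L_j}.$$

*Proof.* Condition (2.2) says $b\eta\rho(k_0)\le2^{-L_j}$. Both $1-\gamma$ and $1-\tau$ are at most $1/\mu'$, so (A.2) gives
$$(b\eta\sigma_*)^2\preceq2^{(i_0+j)/\mu'+\zeta j}/n\preceq2^{-2L_j}.$$
For an edge grid, $(bh_i\sigma_i)^2\preceq h_i2^{i+(1-\tau)j+\zeta t}/n$. By (2.3), one of two cases holds.

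If $h_i\le2\cdot2^{i+j+\zeta t}/P$, then (A.4) and (A.3) give
$$bh_i\rho(i)\preceq2^{(i+j)/\mu'+\zeta t-\mu L}\le2^{-L-\zeta t},$$
$$(bh_i\sigma_i)^2\preceq2^{2i+(2-\tau)j+2\zeta t}/(nP)\le2^{-2L-2\zeta t}.$$

If $h_i\le2m_i2^{-\gamma i}$, then
$$bh_i\rho(i)\preceq2^{-(\gamma-\zeta)(i-i_0)}\,b\eta\rho(k_0),$$
$$(bh_i\sigma_i)^2\preceq2^{(i+j)/\mu'+2\zeta t}/n\le2^{-2L-2\zeta t}.$$
Sum over $i$, using $L+\zeta t=L_j+\zeta\Gamma_i$. ∎

**A.3. The boundary component.** Let $H_i$ be the average of $H$ on dyadic intervals of length $2^{-i}$. For a pilot interval $Q$, let $x_Q$ be the point above its midpoint at height $H_{i_0}$, and let $l_Q$ be the row containing $x_Q$. Put $J_Q=J(x_Q)$, and define $z=J_Q1_G$ above $Q$.

**Lemma A.4.** $\mathbb E\|(\mathrm{Id}-E_*)(\hat z-z)\|^2\preceq2^{-L_j}$.

*Proof.* Fix $Q$. With $\xi_l$ the pilot noise in row $l$, set
$$\epsilon=\rho(k_0)+\max_l|\xi_l|,\qquad \epsilon'=\rho(k_0)+\max_{|l-l_Q|\le5K}|\xi_l|.$$
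Bound each squared maximum by the sum of squares. There are $1/\eta$ rows, so (2.2) and (A.6) give
$$\eta\,\mathbb E\epsilon^2\preceq\eta\rho(k_0)^2+\sigma_*^2\preceq2^{-L_j},\qquad \mathbb E\epsilon'\preceq\rho(k_0)+\sigma_*.\tag{A.7}$$

Both $H$ and $\hat H$ oscillate by $O(\eta)$ on $Q$; for $\hat H$ this follows from the constraint on $\hat\theta_I$. Hence $\mathrm{Id}-E_*$ maps either subgraph indicator to a function bounded by one and supported on $O(1)$ pilot pixels above $Q$. Also, rows with $|l-l_Q|\ge K$ lie on one side of the true boundary.

Let $\mathcal E_Q$ be the squared norm of $(\mathrm{Id}-E_*)(\hat z-z)$ above $Q$, divided by $|Q|$.

*Case 1: $|\hat l-l_Q|\ge2K$.* Rows $\hat l\pm K$ lie on the same side of the boundary, so the maximum in Step 1 is $O(\epsilon)$ by (A.1). At $l=l_Q$ the difference is $J_Q+O(\epsilon)$. Thus $|J_Q|=O(\epsilon)$.

Rows $\hat l\pm3K$ either lie on the same side or are both within $O(\eta)$ of $x_Q$. So $|\hat J_Q|=O(|J_Q|+\epsilon)=O(\epsilon)$. It follows that $\mathcal E_Q=O(\eta\epsilon^2)$.

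*Case 2: $|\hat l-l_Q|<2K$.* Rows $\hat l\pm3K$ lie on opposite sides, within $5K$ rows of $l_Q$. Thus $|\hat J_Q-J_Q|=O(\epsilon')$. Separating the errors in contrast and boundary gives
$$\mathcal E_Q\preceq\eta\epsilon^2+\frac{|J_Q|^2}{|Q|}\int_Q|\hat H-H|.\tag{A.8}$$

If $|\theta|\le B$ and $\hat\theta=\operatorname{fit}(X,B)$, minimality gives $|\hat J_Q|\,|\hat\theta-\theta|\le2|X-\theta\hat J_Q|$. Consequently
$$|J_Q|\,|\hat\theta-\theta|\le2|X-\theta J_Q|+4B|\hat J_Q-J_Q|.\tag{A.9}$$
On $Q\times W$ we have $u=u^2(x_Q)+J_Q1_G+O(\rho(k_0))$. Hence $X_Q=(H_{i_0}-\inf W)J_Q+O(\eta\epsilon')$, and (A.9) yields
$$|J_Q|\,|\hat H_{i_0}-H_{i_0}|=O(\eta\epsilon').$$

Now consider a refinement interval $I$. On it, $H_{i+1}=H_i+\theta_I\chi_I$, where $\theta_I=|I|^{-1}\int_I\chi_IH$ and $|\theta_I|\le C_02^{-\gamma i}$. By (2.3), either $h_i=1$ or $h_i\ge m_i2^{-\gamma i}$.

Suppose first that $h_i=1$ or $|\hat H_i-H_i|\le h_i$. Then $W_I$ contains $H(I)$, and for $x_1\in I$,
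$$\int_{W_I}u\,dx_2=\int_{W_I}u^2\,dx_2+\int_{\inf W_I}^{H_i}J\,dx_2+\int_{H_i}^{H(x_1)}J\,dx_2.$$
Average against $\chi_I$. The first two terms contribute $O(h_i\rho(i))$, by comparing points a horizontal distance $|I|/2$ apart. The third contributes $\theta_IJ_Q+O(2^{-\gamma i}\rho(k_0))$.

The noise in $X_I$ is at most $h_i\Xi_I$, where $\Xi_I$ sums $|\xi|$ over the $O(1)$ edge-grid pixels above $I$ within distance $(K+1)h_i$ of height $H_i$. This set of pixels is nonrandom, so $\mathbb E\Xi_I\preceq\sigma_i$. By (A.9),
$$|J_Q|\,|\hat\theta_I-\theta_I|=O\big(h_i(\rho(i)+\Xi_I)+2^{-\gamma i}\epsilon'\big).$$

In the remaining situation, $|\hat H_i-H_i|>h_i\ge m_i2^{-\gamma i}$, so
$$|\hat\theta_I-\theta_I|\le2C_02^{-\gamma i}\le\frac{2C_0}{m_i}|\hat H_i-H_i|.$$

Thus $F_i=|J_Q|\,|\hat H_i-H_i|$ always satisfies, pointwise on $I$,
$$F_{i+1}\le\Big(1+\frac{2C_0}{m_i}\Big)F_i+O\big(h_i(\rho(i)+\Xi_I)+2^{-\gamma i}\epsilon'\big).$$
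We have $\sum_i1/m_i=O(1)$. In the graded design this sum is bounded by two geometric series. In the flat design it has $O(L)$ terms, each equal to $1/Z\le1/L$. The product of the factors $1+2C_0/m_i$ is therefore bounded.

Iterate the recursion, multiply by $|J_Q|=O(b)$, and use $|H-H_{i_1}|\le C_02^{-\gamma i_1}$. At every point of $Q$,
$$\mathbb E\big[1_{\text{Case 2}}\,|J_Q|^2|\hat H-H|\big]\preceq b\eta\,\mathbb E\epsilon'+\sum_ibh_i(\rho(i)+\sigma_i)+b^22^{-\gamma i_1}.$$
This is $\preceq2^{-L_j}$ by Lemma A.3 and $\Gamma_{i_1}\le0$. With (A.7) and (A.8), we obtain $\mathbb E\mathcal E_Q\preceq2^{-L_j}$. Multiply by $|Q|$ and sum. ∎

**A.4. The remainder.** Round $H_{i_0}$ to a multiple of $\eta$, and let $G_0$ be the resulting subgraph. Put $\tilde u=u^2+J1_{G_0}$. Above $Q$,
$$u-z=\tilde u-J_Q1_{G_0}+(J-J_Q)(1_G-1_{G_0}).\tag{A.10}$$
The middle term is constant on pilot pixels, so $\mathrm{Id}-\Pi$ annihilates it. The last term has total squared norm $O(\eta\rho(k_0)^2)=O(2^{-L_j})$. For the first term, we claim that
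$$\|\Delta_{ik}\tilde u\|^2=O\big(2^{-e(i,k,j)}\big)\qquad\text{if }i>i_0\text{ or }k>k_0.\tag{A.11}$$

The operator $\Delta_{ik}$ acts separately on dyadic rectangles with sides $\min\{1,2^{1-i}\}$ and $\min\{1,2^{1-k}\}$.

If $k\le k_0$, then $i>i_0\ge k$. On each horizontal segment of such a rectangle, $\tilde u$ equals either $u^1$ or $u^2$. Horizontal differencing gives the pointwise bound $O(\rho(i))=O(\rho(i\vee k))$.

If $k>k_0$, the same holds on vertical segments, giving the bound $O(\rho(k))$. It improves to $O(\rho(i\vee k))$ on rectangles contained in $G_0$ or its complement. Other rectangles exist only if $i\le i_0$, in which case $\gamma i<k_0+1\le k$. They lie within vertical distance $O(2^{-\gamma i})$ of the graph of $H$, so their total area is $O(2^{-\gamma i})$. This proves (A.11).

**A.5. Completion.** By Step 3 and (A.5),
$$\hat u_j-u_j=\xi_{\rm pilot}+{\sum}'\Delta_{ik}\,\xi_{(i,k,j)}+(\mathrm{Id}-\Pi)(\hat z-z)-(\mathrm{Id}-\Pi)(u_j-z).$$
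Also, $\mathrm{Id}-\Pi=(\mathrm{Id}-\Pi)(\mathrm{Id}-E_*)$ is an orthogonal projection. Minkowski's inequality, (A.6), Lemma A.4, (A.10), and (A.11) give
$$\big(\mathbb E\|\hat f-f\|^2\big)^{1/2}\preceq\sum_{\rm grids}2^{-(L+\zeta t)/2}+\sum_{v:\ e(v)>L+\zeta t}2^{-e(v)/2}+\sum_{j>L/\tau}2^{-\tau j/2}.$$
The first and third sums are $\preceq2^{-L/2}$. In the graded design the second is too, by geometric summation in $t=\|v-Lv_*\|_1$. In the flat design its terms have $e(v)\ge\max\{L,\|v\|_1/\mu\}$, so it is $O(L^32^{-L/2})$. The risk is therefore $\preceq2^{-L}$.

For part (a), run the graded design with $P$ divided by a sufficiently large constant.

For part (b), run the flat design with $P$ replaced by $P'=c2^N$, where $c$ is a small constant. Each of its grids then has at most $2^N$ voxels, so its counts can be obtained by adding counts from one grid of $\mathcal S_P$. That grid has share $\binom{N+2}{2}^{-1}$, so (A.5) holds. Finally, $\Psi(n,P')\le(P/P')\Psi(n,P)$ and $P/P'=O(\log^2(2P))$. ∎

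## Appendix B. Proof of Theorem 3.2

**B.1. Two families of scenes.** Fix $0<\delta\le1/4$, a small constant $c>0$, and a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$.

*Texture family.* Divide the cube into $D=N^2M$ equal cells, where $N=\lceil\delta^{-1/(2\alpha)}\rceil$ and $M=\lceil\delta^{-1/(2\beta)}\rceil$. Let $\phi_m$ be $\phi\otimes\phi\otimes\phi$ rescaled to cell $m$. Put
$$f_\theta=C_\ell+c\sqrt\delta\sum_m\theta_m\phi_m,\qquad\theta\in[0,1]^D.$$
The spatial Hölder constant is $O(c\sqrt\delta N^\alpha)=O(c)$. The spectral modulus of smoothness at scale $s$ is $O(c\sqrt\delta\min\{1,Ms\}^{\lfloor\beta\rfloor+1})$, so the Besov seminorm is $O(c\sqrt\delta M^\beta)=O(c)$. Hence $f_\theta\in\mathcal F$, and $D\asymp\delta^{-\kappa}$.

*Boundary families.* Let $D=\lceil\delta^{-1/\gamma}\rceil$, $f_1=C_u$, and $f_2=C_\ell$. For each integer $0\le l<\lfloor1/(2\delta)\rfloor$, put
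$$H_{l,\theta}(s)=\tfrac14+l\delta+c\delta\sum_{m=0}^{D-1}\theta_m\phi(Ds-m),\qquad\theta\in[0,1]^D.$$
These scenes also lie in $\mathcal F$. Changing $\theta_m$ from 0 to 1 adds $(C_u-C_\ell)1_{B_{lm}}$ to the scene. The sets $B_{lm}$ are disjoint over all pairs $(l,m)$, and they have a common volume of order $\delta/D$.

In each family, the scenes with binary $\theta$ have the form $f_0+\sum_m\theta_mg_m$. The $g_m\ge0$ have disjoint supports and equal squared norms of order $\delta/D$.

**B.2. Bounds involving the exposure.** Discard detectors with $\int a_d=0$. Changing the $m$th bit produces Kullback–Leibler divergence at most
$$\chi_m^2=\frac n{C_\ell}\sum_d\frac{(\int a_dg_m)^2}{\int a_d}.\tag{B.1}$$
Under the uniform prior on $\{0,1\}^D$, Assouad's lemma and Pinsker's inequality [18] bound the Bayes $L_2$ risk below by
$$\frac18\sum_m\|g_m\|^2\Big(1-\sqrt{\chi_m^2/2}\Big).\tag{B.2}$$
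By Jensen's inequality, this is $\succeq\delta$ if the average of the $\chi_m^2$ is at most $1/2$.

Cauchy–Schwarz and $\sum_da_d\le1$ give $\chi_m^2\preceq n\delta/D$. Use the family with $D\asymp\delta^{-\mu}$, and take $\delta$ to be a small multiple of $n^{-1/(1+\mu)}$. This gives the first term of $\Psi$.

For the third term, use the boundary families with $l$ also uniform. Since $a_d\le1$ and the $B_{lm}$ are disjoint,
$$\sum_{l,m}\Big(\int_{B_{lm}}a_d\Big)^2\preceq\frac\delta D\int a_d.$$
There are $\asymp D/\delta$ pairs $(l,m)$. The average of (B.1) over them is therefore
$$\preceq nP(\delta/D)^2\preceq nP\delta^{2+2/\gamma}.$$
Average (B.2) over $l$, and take $\delta$ to be a small multiple of $(nP)^{-\gamma/(2+2\gamma)}$.

Neither prior depends on the instrument, so both bounds also hold for random instruments.

**B.3. The detector bound.** Use a family with $D\asymp\delta^{-\mu}$, and choose $\delta\asymp P^{-1/\mu}$ so that $D\ge2P$. Choose $D$ vectors $w_m\in\mathbb R^{P+1}$, any $P+1$ of which are linearly independent. By compactness there is $\epsilon>0$ such that, for every unit vector $s$, at most $P$ indices satisfy $|\langle w_m,s\rangle|<\epsilon$.

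Let $\theta_m(s)$ be $\frac12+\langle w_m,s\rangle/(2\epsilon)$, clipped to $[0,1]$. The map
$$s\longmapsto\Big(\int a_df_{\theta(s)}\Big)_{d\le P}$$
is continuous from the $P$-sphere to $\mathbb R^P$. By the Borsuk–Ulam theorem, it takes the same value at some pair $s,-s$. The two corresponding scenes produce the same law of observations. In at least $D/2$ coordinates, one has parameter 0 and the other has parameter 1. Their squared distance, and hence the risk, is $\succeq\delta$.

For random instruments, use the uniform prior on $\{0,1\}^D$ instead. Given the instrument, each count has mean at most $C_un$, and hence entropy $O(\log 2n)$. Choose $\delta\asymp(P\log2n)^{-1/\mu}$ so that the total entropy is at most $D/4$. The average conditional entropy of a bit is then at least $3/4$. Fano's inequality bounds the average bit error probability below by $1/5$, so the risk is $\succeq\delta$. ∎

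## Appendix C. Proof of Theorem 5.1

(a) Use the texture family, and put $A_d=\sup_\lambda\int a_d\,dx$. Each cell has spectral width $1/M$, so the integral of $a_d$ over it is at most $A_d/M$. Therefore
$$\sum_m\Big(\int a_dg_m\Big)^2\preceq\frac{\delta A_d}M\int a_d.$$
The average of (B.1) is then
$$\preceq\frac{nA(a)\delta}{MD}\preceq nA(a)\,\delta^{1+1/\alpha+1/\beta}.$$
Apply (B.2), with $\delta$ a small multiple of the claimed bound.

(b) Let the grid be $N_1\times N_2\times M$, and put $\bar C=(C_\ell+C_u)/2$. For small $c$, each of the following pairs lies in $\mathcal F$ and has equal voxel integrals.

- For $m=1,2$, the scenes $\bar C\pm cN_m^{-\alpha}\sin(2\pi N_mx_m)$ have squared distance $\asymp N_m^{-2\alpha}$.
- With $f_1=C_u$ and $f_2=C_\ell$, the boundaries $\frac12\pm cN_1^{-\gamma}\sin(2\pi N_1x_1)$ are mirror images within each column. The squared distance is $\asymp N_1^{-\gamma}$.
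- With $k=\lceil M^{1-\tau}\rceil$, the scenes $\bar C\pm c\sum_{m=0}^{k-1}\phi'(M\lambda-m)$ have squared distance $\asymp M^{-\tau}$. Their Besov seminorm is $O(c(k/M)^{1/p}M^\beta)=O(c)$, since $\tau=\beta p$.

Risk $\delta$ therefore requires
$$N_1\succeq\delta^{-\max\{1/\gamma,\,1/(2\alpha)\}},\qquad N_2\succeq\delta^{-1/(2\alpha)},\qquad M\succeq\delta^{-1/\tau}.$$
Multiplying gives $P\succeq\delta^{-\mu_1}$. ∎
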